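\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\Wei}{\mathit{Wi}}
\newcommand{\Rey}{\mathit{Re}}

\title{Energy-Based Kernel Embedding of Viscoelastic Flows\\
via a Sum-of-Squares Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distance between fluid states is most useful when it reflects their energy and vanishes only for identical states. Otto, Oishi, Amaral, Brunton, and Kutz obtained such distances for viscoelastic flows by embedding the states in a Reproducing Kernel Hilbert Space (RKHS), injectively and with the mechanical energy as squared norm. We give a short proof of their main theorem under its original hypotheses. Multiplying out a power of a trace turns the quadratic form of the kernel into a sum of squares, which proves positive-definiteness. The same expansion, tested against rank-one matrices, reduces injectivity to taking a root of a real number. No auxiliary lemmas or rules for combining kernels are needed. The identity also removes the dimensional factors from the known bound for reconstructing flowfields from the RKHS.
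\end{abstract}

\noindent\textit{Keywords: viscoelastic flow, mechanical energy, positive-definite kernel, injective feature map, sum of squares}

\section{Introduction}

What an algorithm learns from flow data depends on how it compares snapshots, and energy is a natural basis for that comparison. Rowley et al.\ \cite{Rowley} used an energy-based inner product to build reduced models of compressible flows. For an Oldroyd-B fluid, the energy becomes quadratic when written in terms of the square root of the conformation tensor, a variable studied by Balci et al.\ \cite{Balci} and used for model reduction in \cite{Oishi}. For nonlinear stress models this change of variables is generally not enough.

Kernel methods, such as the kernel principal component analysis of Sch\"olkopf et al.\ \cite{Scholkopf}, supply inner products on nonlinear functions of the state. Otto et al.\ \cite{Otto} brought this idea to viscoelastic flows. Their main result, \cite[Theorem~1]{Otto}, converts a series expansion of the elastic energy density into a positive-definite kernel whose diagonal is the total energy. It also gives a condition on a single term of the series under which the kernel distinguishes all states.

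The only earlier proof known to us is the one in \cite[Appendix~A]{Otto}, which assembles the kernel in stages using three lemmas. The first quotes the closure of positive-definite kernels under sums, limits, and products, the last of these being the Schur product theorem. The second tracks injectivity through sums and powers, using Jensen's inequality and a case analysis on signs. The third treats trace kernels of matrix functions. A further argument with matrix square roots supplies the sign needed for even powers.

In this paper we replace all of these steps with the formula for $(X\cdot Y)^p$ as a dot product of lists of monomials. That formula is classical in the theory of polynomial kernels \cite{Poggio,Scholkopf}. It underlies the power-series kernels of Steinwart \cite{Steinwart} and Christmann and Steinwart \cite{Christmann}, as well as the Fock space method of Seto \cite{Seto}. Those works obtain stronger separation properties when all coefficients of the series are positive, whereas here a single coefficient has to suffice. The closest precedent is in \cite[Appendix~C]{Otto} itself, where the formula is used, after the main theorem has been proved, to build an explicit feature map for reconstructing fields.

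Our contribution is to observe that this one formula proves the whole theorem. It gives convergence, and it writes the quadratic form of the kernel as a sum of squares. Applied to a rank-one matrix, it gives injectivity for odd and even powers together. The proof does not require the auxiliary infinite-dimensional feature space of \cite[Appendix~C]{Otto}, nor any exchange of an infinite sum with an integral. It appears in full in Appendix~\ref{app:main}.

\section{Stress models and mechanical energy}

We work in the setting of \cite{Otto}. A state $\bq=(\bu,\bc)$ on a measurable set $\Omega\subset\R^d$ is a pair of measurable fields: a velocity $\bu:\Omega\to\R^d$ and a conformation tensor $\bc:\Omega\to D(\bs)$. Here $D(\bs)$ is a set of real symmetric positive semidefinite $d\times d$ matrices, on which a symmetric-matrix-valued stress model $\bs$ is defined. Fix Reynolds and Weissenberg numbers $\Rey,\Wei>0$ and a viscosity ratio $0<\beta<1$, and put
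\[
  \theta=\frac{1-\beta}{\Rey\,\Wei}>0,
  \qquad
  h(\bc)=-\Wei\,\tr[\bs(\bc)]+\gamma .
\]
The constant $\gamma$, written $c$ in \cite{Otto}, fixes the zero of the energy and equals $d$ for the standard models. The mechanical energy is
\begin{equation}\label{eq:energy}
  \cE(\bq)=\frac12\int_\Omega\big[\,|\bu|^2+\theta h(\bc)\,\big]\,dx ,
\end{equation}
where $|\cdot|$ is the Euclidean norm. Let $\cF$ be the set of finite-energy states, taken modulo equality almost everywhere. The equations of motion play no part in what follows.

\section{Energy-based kernels as sums of squares}

We begin with the terminology. A symmetric function $k:\cF\times\cF\to\R$ is a \emph{positive-definite kernel} if $\sum_{m,n}a_ma_nk(\bq_m,\bq_n)\ge0$ for all finite families of states $\bq_n$ and real numbers $a_n$. Its RKHS is the unique Hilbert space $\cH$ of functions on $\cF$ that contains each $\Phi(\bq):=k(\cdot,\bq)$ and satisfies $\langle\phi,\Phi(\bq)\rangle_\cH=\phi(\bq)$ for all $\phi\in\cH$ \cite{Aronszajn}. The map $\Phi$ is the \emph{feature map}. Its values span a dense subspace of $\cH$, and
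\begin{equation}\label{eq:norm}
  \Big\|\sum_n a_n\Phi(\bq_n)\Big\|_\cH^2=\sum_{m,n}a_ma_nk(\bq_m,\bq_n).
\end{equation}

A real function $f$ acts on a symmetric matrix by keeping the eigenvectors and replacing each eigenvalue $\lambda$ with $f(\lambda)$. We write $\Sigma$ for the set of all eigenvalues of matrices in $D(\bs)$. Zeroth powers equal $1$, and measurability of a function on $\Sigma$ is meant in the Borel sense.\footnote{This makes every integrand below measurable. Indeed, the functions $f:\R\to\R$ for which $x\mapsto f(\bc(x))$ is measurable include the polynomials and are closed under pointwise limits of sequences, so they include all Borel functions. A Borel function on $\Sigma$ is the restriction of one on $\R$.} With these conventions, the result to be proved is the following.

\begin{theorem}[{Otto et al.\ \cite[Theorem~1]{Otto}}]\label{thm:main}
Assume that measurable functions $f_i:\Sigma\to\R$ and constants $c_{i,p}\ge0$ give the expansion
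\begin{equation}\label{eq:h}
  h(\bc)=\sum_{i,p=0}^\infty c_{i,p}\big[\tr\big(f_i(\bc)^2\big)\big]^p,
  \qquad \bc\in D(\bs).
\end{equation}
Then the following hold.
\begin{enumerate}
\item[(a)] For all $\bc_1,\bc_2\in D(\bs)$, the series
\begin{equation}\label{eq:ktilde}
  \tilde k(\bc_1,\bc_2)=\sum_{i,p=0}^\infty
  c_{i,p}\big[\tr\big(f_i(\bc_1)f_i(\bc_2)\big)\big]^p
\end{equation}
is absolutely convergent.
\item[(b)] The formula
\begin{equation}\label{eq:k}
  k(\bq_1,\bq_2)=\frac12\int_\Omega
  \big[\,\bu_1\cdot\bu_2+\theta\,\tilde k(\bc_1,\bc_2)\,\big]\,dx
\end{equation}
defines a positive-definite kernel on $\cF$, and $k(\bq,\bq)=\cE(\bq)$.
\item[(c)] Suppose that for some $i$ and some $p\ge1$ we have $c_{i,p}>0$, $f_i$ is injective, and either $p$ is odd or $f_i\ge0$. Then the feature map $\Phi$ of $k$ is injective.
\end{enumerate}
The proof is in Appendix~\ref{app:main}.
\end{theorem}

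To describe the identity behind the proof, let $A^{\otimes p}\in\R^{d^{2p}}$ be the vector that lists all ordered products $A_{j_1l_1}\cdots A_{j_pl_p}$ of $p$ entries of a $d\times d$ matrix $A$, with $A^{\otimes0}=1$. We will see that
\begin{equation}\label{eq:sos}
  \sum_{m,n}a_ma_nk(\bq_m,\bq_n)
  =\frac12\int_\Omega\bigg[\Big|\sum_n a_n\bu_n\Big|^2
  +\theta\sum_{i,p}c_{i,p}\Big|\sum_n a_nf_i(\bc_n)^{\otimes p}\Big|^2\bigg]dx .
\end{equation}
The choice $(a_1,a_2)=(1,-1)$ gives the square of the distance $d_\cE(\bq_1,\bq_2):=\|\Phi(\bq_1)-\Phi(\bq_2)\|_\cH$.

\begin{remark}
The alternative ``$p$ odd or $f_i\ge0$'' cannot be omitted. Take $f_0(t)=t-1$ with $c_{0,2}=1$ as the only nonzero coefficient. The resulting $h$ comes from the stress model $\bs(\bc)=(\gamma-h(\bc))I/(d\,\Wei)$. On a domain of finite positive measure, Eq.~\eqref{eq:sos} shows that the distinct states $(0,\frac12I)$ and $(0,\frac32I)$ are at distance zero.
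\end{remark}

\begin{remark}\label{rem:complete}
A separate statement, \cite[Theorem~2]{Otto}, asserts that $(\cF,d_\cE)$ is complete under the hypotheses of (c). We do not use it, and in that generality it needs an additional assumption. Let $\Omega$ have finite positive measure. Represent $h(\bc)=\tr\bc$ using $c_{0,1}=1$ and the injective function given by $f_0(t)=\sqrt t$ for $t\ne1$ and $f_0(1)=-1$. By Eq.~\eqref{eq:sos}, the states $(0,(1+1/n)^2I)$ form a Cauchy sequence, and any limit would satisfy $f_0(\bc)=I$ almost everywhere. This is impossible because $f_0$ never takes the value $1$. The example does not concern the kernels used in the computations of \cite{Otto}, whose functions $f_i$ are continuous.
\end{remark}

Two of the kernels from \cite{Otto} illustrate the identity.

\begin{example}
The \textbf{Oldroyd-B} density $h(\bc)=\tr\bc$ corresponds to $f_0(t)=\sqrt t$ and $c_{0,1}=1$. In terms of the Frobenius norm, Eq.~\eqref{eq:sos} gives
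\begin{equation}\label{eq:oldroyd}
  d_\cE(\bq_1,\bq_2)^2=\frac12\int_\Omega\Big[|\bu_1-\bu_2|^2
  +\theta\big\|\sqrt{\bc_1}-\sqrt{\bc_2}\big\|_F^2\Big]dx .
\end{equation}
\end{example}

\begin{example}
The \textbf{FENE-P} density $h(\bc)=L^2\tr\bc/(L^2-\tr\bc)$, defined for $\tr\bc<L^2$, corresponds to the same $f_0$ and to $c_{0,p}=L^{2-2p}$ for $p\ge1$. Its squared distance is the right side of Eq.~\eqref{eq:oldroyd} plus the nonnegative correction
\[
  \frac\theta2\int_\Omega\sum_{p=2}^\infty L^{2-2p}
  \big|(\sqrt{\bc_1})^{\otimes p}-(\sqrt{\bc_2})^{\otimes p}\big|^2dx .
\]
\end{example}

\section{Reconstructing fields from the embedding}

Applications also require a way back from $\cH$ to the flowfield. Linear operators for this purpose were constructed in \cite[Corollary~1]{Otto}, with squared norm at most $2d+2d^{2p}/(\theta c_{i,p})$. Discarding terms in Eq.~\eqref{eq:sos} recovers these operators and removes the factors $d$ and $d^{2p}$.

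\begin{corollary}\label{cor:rec}
Assume Eq.~\eqref{eq:h} and let $c_{i,p}>0$. Exactly one bounded linear operator $R_{i,p}:\cH\to L^2(\Omega;\R^d\times\R^{d^{2p}})$ sends $\Phi(\bq)$ to $(\bu,f_i(\bc)^{\otimes p})$ for all $\bq\in\cF$, and
\[
  \|R_{i,p}\|^2\le M_{i,p}:=2\max\Big\{1,\frac1{\theta c_{i,p}}\Big\}.
\]
The proof is in Appendix~\ref{app:rec}.
\end{corollary}

In particular, let $P$ be the orthogonal projection onto the leading kernel principal directions. Reconstructing $(\bu,f_i(\bc)^{\otimes p})$ as $R_{i,p}P\Phi(\bq)$ incurs a squared $L^2$ error of at most $M_{i,p}\big(\cE(\bq)-\|P\Phi(\bq)\|_\cH^2\big)$. This improves the constant in \cite[Proposition~2]{Otto}.

\section{Discussion}

The conclusions of the embedding theorem of Otto et al.\ are different readings of Eq.~\eqref{eq:sos}. With one state it is the energy, with arbitrarily many it is positive-definiteness, and with two it shows which quantities must agree when the distance vanishes. The hypothesis on parity or sign enters only to ensure that a real number is determined by its $p$th power. Since each square in the identity is controlled by the RKHS norm, stable reconstruction follows as well. Completeness is a different matter: as Remark~\ref{rem:complete} shows, it depends on the ranges of the functions $f_i$ and should be checked for the kernel at hand.

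\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For symmetric matrices $A$ and $B$, multiplying out gives
\begin{equation}\label{eq:expand}
  [\tr(AB)]^p=\Big(\sum_{j,l}A_{jl}B_{jl}\Big)^p=A^{\otimes p}\cdot B^{\otimes p}.
\end{equation}

(a) By Eq.~\eqref{eq:expand} and the inequality $2|X\cdot Y|\le|X|^2+|Y|^2$,
\[
  2\sum_{i,p}c_{i,p}\big|\tr\big(f_i(\bc_1)f_i(\bc_2)\big)\big|^p
  \le h(\bc_1)+h(\bc_2)<\infty .
\]

(b) This bound and $2|\bu_1\cdot\bu_2|\le|\bu_1|^2+|\bu_2|^2$ show that the integral in Eq.~\eqref{eq:k} converges absolutely for states of finite energy. The function $k$ is symmetric, and $k(\bq,\bq)=\cE(\bq)$ because $\tilde k(\bc,\bc)=h(\bc)$. Now substitute Eq.~\eqref{eq:expand} into $\sum_{m,n}a_ma_nk(\bq_m,\bq_n)$ and move the finite sum over $m,n$ inside. Since $\sum_{m,n}a_ma_n\,X_m\cdot X_n=|\sum_na_nX_n|^2$, the result is Eq.~\eqref{eq:sos}, whose right side is nonnegative.

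(c) If $\Phi(\bq_1)=\Phi(\bq_2)$, then by Eq.~\eqref{eq:norm} the integral in Eq.~\eqref{eq:sos} vanishes for $(a_1,a_2)=(1,-1)$. Since $\theta c_{i,p}>0$, at almost every $x$ we have $\bu_1(x)=\bu_2(x)$ and $A^{\otimes p}=B^{\otimes p}$, where $A=f_i(\bc_1(x))$ and $B=f_i(\bc_2(x))$. Taking the dot product with $(vv^T)^{\otimes p}$ and using Eq.~\eqref{eq:expand} yields
\[
  (v^TAv)^p=(v^TBv)^p\qquad\text{for all }v\in\R^d .
\]
Either $p$ is odd, or $f_i\ge0$ and both quadratic forms are nonnegative, so we may take $p$th roots. The symmetric matrices $A$ and $B$ thus have the same quadratic form and are equal. Applying $f_i^{-1}$ to their eigenvalues gives $\bc_1(x)=\bc_2(x)$. Hence $\bq_1=\bq_2$ in $\cF$.
\end{proof}

\section{Proof of Corollary~\ref{cor:rec}}\label{app:rec}

\begin{proof}
Keep only the velocity term and the $(i,p)$ term in Eq.~\eqref{eq:sos}. Together with Eq.~\eqref{eq:norm}, this gives
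\[
  \Big\|\sum_na_n\big(\bu_n,f_i(\bc_n)^{\otimes p}\big)\Big\|_{L^2}^2
  \le M_{i,p}\Big\|\sum_na_n\Phi(\bq_n)\Big\|_\cH^2 .
\]
Therefore $\sum_na_n\Phi(\bq_n)\mapsto\sum_na_n(\bu_n,f_i(\bc_n)^{\otimes p})$ is a well-defined linear map of norm at most $\sqrt{M_{i,p}}$ on a dense subspace of $\cH$. Its unique continuous extension is $R_{i,p}$.
\end{proof}

\end{document}
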